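\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{th}
\newcommand{\e}{{\rm e}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\G}{{\mathbb G}}
\newcommand{\Fcal}{{\mathcal F}}
\newcommand{\Gcal}{{\mathcal G}}
\newcommand{\Hcal}{{\mathcal H}}
\newcommand{\Ncal}{{\mathcal N}}
\newcommand{\Scal}{{\mathcal S}}
\newcommand{\Tcal}{{\mathcal T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fh}{\widehat f}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Gaussian coupling and finite sample guarantees in general norms\\ for portfolio valuation with kernels}
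\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boudabsa and Filipovi\'c estimate the value process of a portfolio by kernel ridge regression on a simulated sample. They prove a central limit theorem and a finite sample guarantee in the norm of the reproducing kernel Hilbert space. We strengthen both to one nonasymptotic statement. After a correction that needs no further simulation, the normalized sample error equals its Gaussian limit plus a small sub-Gaussian vector. This gives guarantees with the Gaussian leading terms in every seminorm of finite Gaussian width, such as maxima over dates and scenarios, and it covers unbounded payoffs. At confidence $1-\eta$ the sample size required is of order $K\log(K/\eta)$, where $K$ is the maximal leverage. This order cannot be lowered. For finite-dimensional kernels, small regularization and atomless laws, the one estimator is minimax optimal up to a universal constant in every seminorm.
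\end{abstract}

\section{Introduction}\label{secintro}

A risk manager reads many numbers off one fitted model: today's price, the value at a future date, the worst loss over a list of scenarios. Each of them measures the simulation error in its own way. A bound on the mean square error of the fitted payoff says little about most of them.

We work in the framework of Boudabsa and Filipovi\'c \cite{BF}. A driver $X=(X_0,\dots,X_T)$ with independent components has the pricing law $\Q$ on a path space $E$ and generates a filtration $(\Fcal_t)$. A discounted cumulative cash flow $f\in L^2_\Q$ has the value process $V_t=\E_\Q[f(X)\mid\Fcal_t]$. One replaces $f$ by its regularized projection $f_\lambda$ on a reproducing kernel Hilbert space (RKHS) $\Hcal$ with kernel $k$. One then estimates $f_\lambda$ by the kernel ridge estimator $f_{\bm X}$, from $n$ independent draws of a measure $\widetilde\Q$ with density $w$ with respect to $\Q$. Write $\kappa(x)=\sqrt{k(x,x)}$. For bounded $f/\sqrt w$ and $\kappa/\sqrt w$, the main results of \cite[Theorems 3.1 and 3.4]{BF} are the limit theorem
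\begin{equation}\label{BFclt}
 \sqrt n(f_{\bm X}-f_\lambda)\xrightarrow{d}\Ncal(0,Q)\quad\text{in $\Hcal$, for fixed $\lambda>0$,}
\end{equation}
and the guarantee that, with probability at least $1-\eta$,
\begin{equation}\label{BFbound}
 \|f_{\bm X}-f_\lambda\|_\Hcal<\frac{2\sqrt{2\log(2/\eta)}\,\|(f-f_\lambda)\kappa/w\|_{\infty,\Q}}{\lambda\sqrt n}.
\end{equation}

How large must $n$ be before the Gaussian limit describes the error, whichever way it is measured? The relevant parameter is the maximal leverage $K$, which is of the order of the effective dimension for a good choice of $w$. For $f_{\bm X}$ even the price may require $n$ of order $K^2$. We construct a corrected estimator $\fh$ from the same sample for which $n$ of order $K\log K$ suffices. We couple it with $Z\sim\Ncal(0,Q)$ so that
\[ \sqrt n(\fh-f_\lambda)-Z \]
is sub-Gaussian, in all directions and at all scales, on one event of high probability. Its size relative to the approximation error is $\sqrt{K/n}$ up to logarithms. Neither the estimator nor the coupling depends on a norm. For any seminorm of finite Gaussian width, the sample error therefore obeys the concentration inequality of its Gaussian limit up to a remainder of lower order. The estimated value process stays in closed form.

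Three strands of earlier work are closest. The first bounds the error of ridge regression in Hilbert norms through the effective dimension \cite{CDV,HKZ,FS}. The second proves asymptotic normality of a fixed linear functional under misspecification. For least squares this holds in dimensions $o(\sqrt n)$ \cite{PS}. A bias correction reaches $n^{2/3}$ up to logarithms \cite{CKR}, and higher-order corrections or stochastic gradients reach nearly linear dimensions \cite{LL,LLGL,CK,ABG}. The third couples a whole sum of random vectors, or a series estimator, with a Gaussian vector \cite{BCCK,Zhai,EMZ,CMU}. For general bases and the maximum norm, these couplings need a sample size at least quadratic in the dimension. We compare the bounds at the end of Section~\ref{secsample}.

We borrow several ideas. Correcting least squares by predictable weights is the online debiasing of \cite{DMST,KDLMW}, devised for adaptively collected data. Coupling by martingale embeddings that run in parallel is due to Eldan, Mikulincer and Zhai \cite{EMZ}. The process we embed into is Walsh's Brownian motion \cite{Walsh}. Our contributions are a saturated feedback rule for the weights, which removes the bias at the optimal sample size, and an operator norm bound for the bracket of the coupling error, which Walsh's process makes possible.

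Throughout, $C$ denotes universal constants that may change from line to line, and $C_0$ is a fixed, sufficiently large universal constant. The symbols $\Pr$ and $\E$ refer to the sample and to auxiliary randomness. Unlabelled norms are Hilbert norms for vectors and operator norms for operators. We write $(p\otimes q)h=\langle q,h\rangle p$, identify scalars with multiples of the identity, and use $\preceq$ for the order of self-adjoint operators. For a random operator $S$ we put $\|S\|_{(p)}=(\E\|S\|^p)^{1/p}$.

Section~\ref{secapprox} sets up the approximation and the error measures. Section~\ref{secsample} defines the estimator and states the results. Section~\ref{seccomp} treats computation, Section~\ref{secex} gives examples, and Section~\ref{secconc} concludes. Appendix~\ref{secfacts} lists the tools and Appendix~\ref{secproofs} contains the proofs.

\section{Approximation}\label{secapprox}

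Let $k$ be a measurable kernel on $E$ with separable RKHS $\Hcal$ and $\kappa\in L^2_\Q$. Let $J:\Hcal\to L^2_\Q$ be the embedding. Fix $\lambda>0$ and set
\[ A=J^\ast J+\lambda,\qquad f_\lambda=A^{-1}J^\ast f,\qquad \|h\|_\lambda^2=\langle Ah,h\rangle=\|h\|_{2,\Q}^2+\lambda\|h\|_\Hcal^2 .\]
The \emph{leverage function} and the \emph{effective dimension} are
\[ \ell(x)=\langle A^{-1}k(\cdot,x),k(\cdot,x)\rangle\le\kappa(x)^2/\lambda,\qquad d_\lambda=\int_E\ell\,d\Q=\tr(A^{-1}J^\ast J).\]

We measure errors by a continuous seminorm $N$ on $\Hcal$. It can be written as $N(h)=\sup_{g\in\Tcal}\langle g,h\rangle$ for a countable, bounded, symmetric set $\Tcal\subset\Hcal$. Let $\G$ be the centered Gaussian process on $\Hcal$ with $\E[\G(g)\G(h)]=\langle g,h\rangle$.

\begin{definition}
The \emph{radius} and the \emph{Gaussian width} of $N$ are
\[ \rho(N)=\sup_{g\in\Tcal}\|A^{-1/2}g\|=\sup_{\|h\|_\lambda\le1}N(h),\qquad \omega(N)=\E\sup_{g\in\Tcal}\G(A^{-1/2}g).\]
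\end{definition}

Always $\rho(N)\le\sqrt{\pi/2}\,\omega(N)$. The $L^2_\Q$-norm has $\rho\le1$ and $\omega\le\sqrt{d_\lambda}$. If $N$ is the largest absolute value of $r$ linear functionals, then $\omega(N)\le\rho(N)\sqrt{2\log(2r)}$, regardless of $d_\lambda$.

\section{Sample estimation}\label{secsample}

Let $X^{(1)},\dots,X^{(n)}$ be independent with law $\widetilde\Q\sim\Q$, and let $w=d\widetilde\Q/d\Q$. We assume that there is a finite number $K$ with
\begin{equation}\label{assK}
 K\ge1+\|\ell/w\|_{\infty,\Q}.
\end{equation}
This is equivalent to the boundedness of $\kappa/\sqrt w$ assumed in \cite{BF}. If $\kappa>0$, the choice $w=\ell/d_\lambda$ allows $K=1+d_\lambda$. We take $n=3m$, which discards at most two points. We fix a confidence parameter $L\ge\log n$ and put
\[ \eps=\sqrt{KL/n},\qquad \delta=\eps\log^{3/2}(1/\eps).\]
The approximation error enters through any number $M>0$ such that
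\begin{equation}\label{assM}
 \big\|(|f-f_\lambda|-M\sqrt w)^+\big\|_{2,\Q}\le \e^{-3L}M .
\end{equation}
Such a number exists for every $f\in L^2_\Q$. Under the assumptions of \cite{BF} one may take $M=\|(f-f_\lambda)/\sqrt w\|_{\infty,\Q}$. The covariance operator in \eqref{BFclt} is given by
\[ \langle Qh,h\rangle={\rm Var}_{\widetilde\Q}\big[(f-f_\lambda)(A^{-1}h)/w\big],\quad h\in\Hcal,\]
and is of trace class by \eqref{assK}.

We now define the estimator. Put
\[ \phi_i=\frac{k(\cdot,X^{(i)})}{\sqrt{w(X^{(i)})}},\qquad y_i=\frac{f(X^{(i)})}{\sqrt{w(X^{(i)})}},\qquad A_i=\phi_i\otimes\phi_i+\lambda,\qquad A_I=\frac1{|I|}\sum_{i\in I}A_i .\]
Then $\E A_i=A$ and $A_i\preceq KA$. The estimator $f_{\bm X}$ is the solution $h$ of $\sum_i(y_i\phi_i-A_ih)=0$. For an operator of finite rank with singular value decomposition $Y=\sum_ls_l\,p_l\otimes q_l$ we define
\[ \sat(Y)=\sum_l\tanh(s_l/2)\,p_l\otimes q_l .\]

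Split the indices into three folds of size $m$. For each of the three cyclic orderings $\pi=(I,I',I'')$ of the folds, write $I''=\{i_1,\dots,i_m\}$ and set
\[ P=A_I^{-1/2},\qquad U_0=1-PA_{I'}P,\qquad B_j=PA_{i_j}P .\]
The operator $U_0=P(A_I-A_{I'})P$ has rank at most $n$. For $j=1,\dots,m$ let
\begin{equation}\label{feedback}
 G_j=\frac{12\|U_0\|}{m}\,\sat\Big(\frac{L\,U_{j-1}}{\|U_0\|}\Big),\qquad U_j=U_{j-1}-G_jB_j ,
\end{equation}
with $G_j=0$ if $U_0=0$. Define the weights $W^\pi_i=P^2/m$ for $i\in I'$ and $W^\pi_{i_j}=PG_jP$. The \emph{corrected estimator} is
\begin{equation}\label{estimator}
 \fh=f_{\bm X}+\frac13\sum_\pi\sum_{i\in I'\cup I''}W_i^\pi\,(y_i\phi_i-A_if_{\bm X}).
\end{equation}
The first fold supplies a preconditioner and the second a Newton step. The third cancels what that step leaves of the initial error. The estimator is linear in $f$, and it uses none of $K$, $M$ and $A$.

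The first theorem is a finite sample version of \eqref{BFclt}.

\begin{theorem}\label{thmcoupling}
Let $f\in L^2_\Q$ and $n\ge C_0KL$. On an extension of the sampling space there are a random vector $Z\sim\Ncal(0,Q)$ and an event $\Scal$ with $\Pr[\Scal]\ge1-\e^{-L}$ such that
\[ \E\Big[1_\Scal\exp\big\langle\sqrt n(\fh-f_\lambda)-Z,\,h\big\rangle\Big]\le2\exp\big(C\delta^2M^2\langle A^{-1}h,h\rangle\big)\quad\text{for all }h\in\Hcal .\]
\end{theorem}

For comparison, $Q\preceq4M^2A^{-1}$. Thus the coupling error is smaller by the factor $\delta$ than the natural bound on $Z$. The second theorem gives the resulting guarantees. We write $\sigma(N)^2=\sup_{g\in\Tcal}\langle Qg,g\rangle$.

\begin{theorem}\label{thmguarantee}
In the setting of Theorem~\ref{thmcoupling}, let $N$ be a continuous seminorm and $\eta\in[3\e^{-L},1]$. Put $\Omega=M\big(\omega(N)+\rho(N)\sqrt{\log(3/\eta)}\big)$. With probability at least $1-\eta$,
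\begin{align}
 N\big(\sqrt n(\fh-f_\lambda)-Z\big)&\le C\delta\,\Omega,\label{gcoup}\\
 \sqrt n\,N(\fh-f_\lambda)&\le\E N(Z)+\sigma(N)\sqrt{2\log(3/\eta)}+C\delta\,\Omega .\label{gsharp}
\end{align}
The right side of \eqref{gsharp} is at most $C\Omega$.
\end{theorem}

For given $\eta$ one takes $L=\log(3n/\eta)$. The condition on the sample size then holds as soon as $n\ge CK\log(2K/\eta)$.

\begin{remark}\label{remH}
If $\dim\Hcal=\infty$, the norm of $\Hcal$ has infinite width. The correction does little harm in that norm. For $n\ge C_0KL$ and $\eta\in[3\e^{-L},1]$, with probability at least $1-\eta$, the distance $\|\fh-f_{\bm X}\|_\Hcal$ is at most $C\eps$ times the right side of \eqref{BFbound}.
\end{remark}

The third theorem shows that neither the width nor the sample size can be reduced. An estimator here is any measurable function of the points $X^{(i)}$ and the values $f(X^{(i)})$. It may depend on $\Q$, $k$, $w$, $\lambda$ and $N$.

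\begin{theorem}\label{thmlower}
\begin{enumerate}
\item[(i)] Let $\Q$ be atomless, $J^\ast J\succeq\lambda$ and $n\ge C_0K\log n$. For every seminorm $N$ and every estimator $\check f$ there is an $f$ with $\|(f-f_\lambda)/\sqrt w\|_{\infty,\Q}\le3$ such that
\[ \Pr\big[\sqrt n\,N(\check f-f_\lambda)\ge\omega(N)/40\big]\ge1/10 .\]
\item[(ii)] Let $\Q$ be uniform on $D\ge2$ points, $k(x,y)=1_{\{x=y\}}$ and $w=1$, so that $K=D+1$ satisfies \eqref{assK} for all $\lambda$. Let $0<\eta<1/4$ and $n\le(D-1)\log(D/(4\eta))$. For every $\lambda>0$ and every estimator $\check f$ there is an $f\neq f_\lambda$ such that
\[ \Pr\Big[\big|\E_\Q[\check f-f_\lambda]\big|\ge\frac{\|f-f_\lambda\|_{\infty,\Q}}{\lambda D^2}\Big]>\eta .\]
\end{enumerate}
\end{theorem}

The condition $J^\ast J\succeq\lambda$ holds for small $\lambda$ whenever $\Hcal$ is spanned by finitely many functions that are linearly independent in $L^2_\Q$. In (ii) the seminorm has radius and width at most one, while $\lambda$ is arbitrarily small. So no bound of the form $C\Omega/\sqrt n$ holds at that sample size.

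Theorem~\ref{thmcoupling} rests on two facts. The first concerns the feedback rule.

\begin{lemma}\label{lemfeedback}
Let $B_1,\dots,B_m$ be i.i.d.\ self-adjoint operators with $0\preceq B_j\preceq2K$ and $2/3\preceq\E B_j\preceq2$. Let $U_0$ be deterministic of rank at most $n$, and let $m\ge432KL$. Then \eqref{feedback} satisfies $\|G_j\|\le12\|U_0\|/m$ for all $j$, and $\Pr[\|U_m\|>\|U_0\|/n]\le2\e^{-2L}$.
\end{lemma}

The second is a coupling for sums of independent vectors. It needs no lower bound on their covariance.

\begin{proposition}\label{propsum}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ centered vectors in a separable Hilbert space, with $\|\xi_i\|^2\le4K$ and covariance $\Sigma\preceq1$. Let $n\ge C_0KL$. On an extension of the probability space there are $Z\sim\Ncal(0,\Sigma)$ and an event $\Scal$ with $\Pr[\Scal]\ge1-2\e^{-2L}$ such that, for all $u$,
\[ \E\Big[1_\Scal\exp\Big\langle n^{-1/2}\sum_i\xi_i-Z,\,u\Big\rangle\Big]\le\exp\big(\eps\|u\|+C\delta^2\|u\|^2\big).\]
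\end{proposition}

To compare with the literature, suppose that $\dim\Hcal=d$, that $d_\lambda$ and $K$ are of order $d$, and that $M=1$. Let $N$ be a maximum of polynomially many functionals with $\rho(N)=1$, and ignore logarithms. The Hilbert norm bounds \cite{CDV,HKZ,FS} give $\sqrt n\,N(f_{\bm X}-f_\lambda)\lesssim\sqrt d$. Linearizing $f_{\bm X}$ improves this to $1+d/\sqrt n$. Theorem~\ref{thmguarantee} gives $1$. For the coupling, the Euclidean bounds of \cite{Zhai,EMZ} give an error $d/\sqrt n$, which is optimal in the Euclidean norm. The Yurinskii couplings in \cite{BCCK,CMU} ask for higher powers of $d$. Here \eqref{gcoup} gives $\sqrt{d/n}$.

Nearly linear dimensions were known for the law of one functional \cite{LL,LLGL,CK,ABG}, for the law of one supremum of an empirical process \cite{CCK}, and for couplings of local empirical processes \cite{Rio}. In mean estimation, guarantees in general norms are known for estimators built for the given norm \cite{LM,DL,BM}. We know of no earlier coupling that is accurate in every norm for arbitrary bases at nearly linear sample size. Our use of Anderson's inequality in Theorem~\ref{thmlower}(i) follows \cite{DL}, and part (ii) is the usual coupon collector argument.

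\section{Computation}\label{seccomp}

Let $\Hcal_n$ be the span of $\phi_1,\dots,\phi_n$. It is invariant under the self-adjoint operators $A_i$ and $P$. By induction, $U_j$ and $G_j$ map into $\Hcal_n$ and vanish on its orthogonal complement. Hence $\fh\in\Hcal_n$, and we obtain the following.

\begin{lemma}
There are coefficients $c_i$, computable from the kernel matrix, the numbers $w(X^{(i)})$ and $f(X^{(i)})$, and $\lambda$ and $L$, such that $\fh=\sum_ic_ik(\cdot,X^{(i)})$. Consequently
\[ \widehat V_t=\E_\Q[\fh(X)\mid\Fcal_t]=\sum_{i=1}^nc_i\,\E_\Q[k(X,y)\mid\Fcal_t]\big|_{y=X^{(i)}} .\]
\end{lemma}

This is in closed form for all the tractable kernels of \cite{BF}. A factorization of the kernel matrix gives coordinates on $\Hcal_n$, in which \eqref{feedback} takes $O(n)$ singular value decompositions of matrices of size at most $n$. The cost is thus $O(n^4)$, against $O(n^3)$ for $f_{\bm X}$. No further evaluation of $f$ is needed, and the same weights serve all portfolios.

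\section{Examples}\label{secex}

We begin with the value process. Let $V_{\lambda,t}=\E_\Q[f_\lambda(X)\mid\Fcal_t]$, where conditional expectations are defined by integrating out the variables after date $t$. The leverage at date $t$ and its mean are
\[ \ell_t(x)=\sup_{\|h\|_\lambda\le1}\E_\Q[h(X)\mid\Fcal_t](x)^2,\qquad d_t=\int_E\ell_t\,d\Q .\]
Then $d_0\le\dots\le d_T=d_\lambda$, and $d_0\le1$ if $X_0$ is deterministic. The seminorm $\|\E_\Q[h(X)\mid\Fcal_t]\|_{2,\Q}$ has $\rho\le1$ and $\omega\le\sqrt{d_t}$. In the setting of Theorem~\ref{thmguarantee} we obtain, with probability at least $1-\eta$,
\begin{equation}\label{datebound}
 \|\widehat V_t-V_{\lambda,t}\|_{2,\Q}\le CM\sqrt{\frac{d_t+\log(3/\eta)}{n}} .
\end{equation}
Although we fit on the whole path space, the error at date $t$ involves only the dimension $d_t$.

Next take $r$ pairs $(t,x)$ of dates and scenarios, at which $\E_\Q[\kappa(X)\mid\Fcal_t](x)$ is finite and $\ell_t(x)>0$. Let $N(h)$ be the maximum of $|\E_\Q[h(X)\mid\Fcal_t](x)|/\sqrt{\ell_t(x)}$ over these pairs. With probability at least $1-\eta$, all of them satisfy
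\[ |\widehat V_t(x)-V_{\lambda,t}(x)|\le CM\sqrt{\frac{\ell_t(x)\log(3r/\eta)}{n}} .\]
Value at risk and expected shortfall are $1$-Lipschitz for the maximum norm. So this bounds their sample errors at all levels and under all weightings of the scenarios at once. Moreover, \eqref{gcoup} places the standardized errors within $CM\delta\sqrt{\log(3r/\eta)}$ of a Gaussian field. If $r$ and $1/\eta$ are polynomial in $n$, this is $o(M)$ whenever $K\log^3n=O(n)$.

Unbounded payoffs need no change of measure. Consider the max-call in the Black--Scholes model with the Gaussian kernel and $w=1$, a case that \cite[Section 6]{BF} notes is outside the scope of \eqref{BFbound}. For fixed $\lambda$ the function $f_\lambda$ is bounded and $f$ has lognormal tails, so \eqref{assM} holds with $M=\e^{O(\sqrt L)}$. For $L=O(\log n)$ the remainder in \eqref{gsharp} is $n^{-1/2+o(1)}$ for each seminorm of finite width, and the leading terms do not involve $M$.

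Finally we show that the correction is needed. The bias behind this is well known \cite{CKR,NGDL}. Let $\Q$ be uniform on $\{1,\dots,D\}\times\{1,2\}$ with $D\ge3$, and let
\[ k((b,a),(b',a'))=aa'1_{\{b=b'\}},\qquad f(b,1)=2,\qquad f(b,2)=-1,\qquad w=1,\qquad\lambda\le1/n .\]
Then $f_\lambda=0$, and we may take $M=2$ and $K=2D$. Suppose block $b$ receives $s\ge1$ points. Let $\Delta$ be the number with $a=1$ minus the number with $a=2$. Then $f_{\bm X}(b,a)=a\theta_b$, where $\theta_b=2\Delta/(c-3\Delta/2)$ and $c=5s/2+n\lambda$. Given $s$, the variable $\Delta$ is symmetric with variance $s$, so
\[ \E[\theta_b\mid s]=\E\Big[\frac{3\Delta^2}{c^2-9\Delta^2/4}\,\Big|\,s\Big]\ge\frac1{5s},\qquad\E[\theta_b^2\mid s]\le\frac4s .\]
Let $n\to\infty$ with $n\ge2C_0D\log n$ and $D^2/n\to\infty$. With probability tending to one, all block counts lie between $n/(2D)$ and $2n/D$. Given such counts the $\theta_b$ are independent, and the price $\E_\Q[f_{\bm X}]=\frac3{2D}\sum_b\theta_b$ has mean at least $3D/(20n)$ and variance at most $18/n$. It therefore exceeds $D/(10n)$ with probability tending to one. For $D$ of order $n/\log n$, the price error of $f_{\bm X}$ is at least of order $1/\log n$. By \eqref{datebound}, that of $\fh$ is at most of order $1/\sqrt n$.

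\section{Conclusion}\label{secconc}

After the correction \eqref{estimator}, the Gaussian limit found in \cite{BF} controls the sample error in every seminorm of finite width, from the smallest possible order of sample size onward. The results are theoretical. The constants are large, and \eqref{BFbound}, unlike our bounds, also applies below that sample size. We do not know whether the factor $\log^{3/2}(1/\eps)$ in $\delta$ is necessary, or whether the weights can be computed at the cost of a single ridge regression.

\appendix

\section{Some facts about random variables in Hilbert spaces}\label{secfacts}

\subsection{Gaussian and sub-Gaussian vectors}

We use the following standard facts; see \cite{LT,Pis}. Let $N$ be a continuous seminorm and let $g,g'$ be independent standard Gaussian vectors in $\R^q$.

A $1$-Lipschitz function of $g$ has variance at most one and exceeds its mean by $t$ with probability at most $\e^{-t^2/2}$. Likewise $\Pr[N(Z)>\E N(Z)+\sigma(N)t]\le\e^{-t^2/2}$ for $Z\sim\Ncal(0,Q)$. By \emph{Anderson's inequality}, shifting a centered Gaussian vector or increasing its covariance makes its seminorm stochastically larger. The \emph{Maurey--Pisier inequality} \cite[Theorem 2.2]{Pis} states that, for smooth Lipschitz $F:\R^q\to\R^q$,
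\begin{equation}\label{pisier}
 \E N\big(F(g)-\E F(g)\big)\le\tfrac\pi2\,\E N\big(F'(g)g'\big).
\end{equation}
Let $Y$ be a random vector in $\Hcal$ with $\Pr[|\langle Y,u\rangle|>ts\|u\|]\le4\e^{-t^2}$ for all $u$ and $t>0$. Let $\mathcal U\subset\Hcal$ be countable and symmetric. Generic chaining and the majorizing measure theorem \cite[Theorems 2.2.27 and 2.4.1]{Tal} give, with probability at least $1-\eta$,
\begin{equation}\label{talagrand}
 \sup_{u\in\mathcal U}\langle Y,u\rangle\le Cs\Big(\E\sup_{u\in\mathcal U}\G(u)+\sqrt{\log(2/\eta)}\sup_{u\in\mathcal U}\|u\|\Big).
\end{equation}

\subsection{Martingales}

We write $\E_{i-1}$ for the conditional expectation given the past. Square-integrable real martingale differences $a_i$ satisfy Delyon's inequality \cite{Del},
\begin{equation}\label{delyon}
 \E\exp\Big(\sum_ia_i-\frac16\sum_ia_i^2-\frac13\sum_i\E_{i-1}a_i^2\Big)\le1,
\end{equation}
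which follows from $\e^{x-x^2/6}\le1+x+x^2/3$. Martingale differences $a_1,\dots,a_n$ in a Hilbert space with $\|a_i\|\le b$ satisfy \cite[Theorem 3.5]{Pin}
\begin{equation}\label{pinelis}
 \Pr\Big[\Big\|\sum_ia_i\Big\|>bt\sqrt n\Big]\le2\e^{-t^2/2}.
\end{equation}
A continuous martingale in $\R^q$ that starts at zero and has bracket $\int_0^t\Gamma_s\,ds$ equals $\int_0^t\Gamma_s^{1/2}d\beta_s$ for a Brownian motion $\beta$ on an extension \cite[Theorem 18.12]{Kal}. A coupling built for a copy of a random vector can be transferred to the vector itself on an extension \cite[Theorem 6.10]{Kal}.

\subsection{Sums of random operators}

The Golden--Thompson inequality states that $\tr\e^{S+D}\le\tr(\e^S\e^D)$ for symmetric matrices. The next lemma is a version of the inequalities in \cite{AW,Min}. We prove it in the form we need.

\begin{lemma}\label{lemop}
Let $L\ge\log n\ge1$, and let all sums have at most $n$ terms.
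\begin{enumerate}
\item[(a)] Let $D_i$ be adapted symmetric matrices with $\E_{i-1}\e^{\pm D_i}\preceq1+\Gamma_i$, where $0\preceq\Gamma_i\preceq L/n$ and $\tr\Gamma_i\le1$. Then $S=\sum_iD_i$ satisfies $\Pr[\|S\|>4L]\le4\e^{-2L}$ and $\|S\|_{(4L)}\le CL$.
\item[(b)] Let $v_i$ be adapted vectors in a separable Hilbert space with $\|v_i\|^2\le b$ and $\E_{i-1}[v_i\otimes v_i]\preceq\nu$, where $bL\le n\nu$. Then $\Delta=\frac1n\sum_i(v_i\otimes v_i-\E_{i-1}[v_i\otimes v_i])$ satisfies
\[ \Pr\big[\|\Delta\|>4\sqrt{b\nu L/n}\big]\le4\e^{-2L},\qquad\|\Delta\|_{(4L)}\le C\sqrt{b\nu L/n}.\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $S_j$ be the partial sums and $\Phi_j=\tr(\cosh S_j-1)$. Golden--Thompson gives
\[ \E_{j-1}\Phi_j\le\Phi_{j-1}+\tr(\Gamma_j\cosh S_{j-1})\le(1+L/n)\Phi_{j-1}+1 .\]
Hence $\E\Phi_j\le n\e^L$ and $\E\e^{\|S\|}\le2(n\e^L+1)\le4\e^{2L}$. Both claims follow.

(b) In finite dimension apply (a) to $D_i=c(v_i\otimes v_i-\E_{i-1}[v_i\otimes v_i])$ with $c=\sqrt{L/(nb\nu)}$. Since $\|D_i\|\le cb\le1$, we have $\e^{\pm D_i}\preceq1\pm D_i+D_i^2$, so $\Gamma_i=c^2b\,\E_{i-1}[v_i\otimes v_i]$ is admissible. In general, project on increasing finite-dimensional subspaces and use monotone convergence.
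\end{proof}

\section{Proofs}\label{secproofs}

\subsection{Proof of Lemma \ref{lemfeedback}}

The bound on $G_j$ is immediate, and we may assume $U_0\ne0$. Put $Y_j=LU_j/\|U_0\|$ and $\gamma=12L/m\le1/(36K)$. Then $Y_j=Y_{j-1}-\gamma\sat(Y_{j-1})B_j$. For $Y=\sum_ls_l\,p_l\otimes q_l$ define $\Phi(Y)=\sum_l(\cosh s_l-1)$ and
\[ H_p=\sum_l(\cosh s_l-1)\,p_l\otimes p_l,\qquad H_q=\sum_l(\cosh s_l-1)\,q_l\otimes q_l,\qquad S=\sum_l\sinh s_l\;p_l\otimes q_l .\]
Thus $\tr H_p=\tr H_q=\Phi(Y)$ and
\[ \exp\begin{pmatrix}0&Y\\Y^\ast&0\end{pmatrix}=\begin{pmatrix}1+H_p&S\\S^\ast&1+H_q\end{pmatrix}.\]

Fix $Y$. Let $\Theta=\sat(Y)$ and $D=-\gamma\Theta B$, where $B$ is a copy of $B_1$. Then $\|D\|\le1$. We apply Golden--Thompson and $\e^x\le1+x+x^2$, $|x|\le1$, to the above block forms of $Y$ and $D$, on a finite-dimensional space containing the ranges of $Y,Y^\ast,D,D^\ast$. The dimension of that space cancels, and we obtain
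\begin{equation}\label{onestep}
 2\Phi(Y+D)\le2\Phi(Y)+2\tr(S^\ast D)+2\tr(DD^\ast)+\tr(H_pDD^\ast)+\tr(H_qD^\ast D).
\end{equation}
Since $\sinh s\,\tanh(s/2)=\cosh s-1$, we have $S^\ast\Theta=H_q$. Therefore
\[ \E\tr(S^\ast D)=-\gamma\tr(H_q\E B)\le-\tfrac23\gamma\,\Phi(Y).\]
Next, $\E B^2\preceq4K$ and $\tanh^2(s/2)\le(\cosh s-1)/2$. This gives
\[ 2\E\tr(DD^\ast)\le8K\gamma^2\tr(\Theta\Theta^\ast)\le4K\gamma^2\Phi(Y).\]
As $\|\Theta\|\le1$, both $\E[DD^\ast]=\gamma^2\Theta\,\E[B^2]\,\Theta^\ast$ and $\E[D^\ast D]\preceq\gamma^2\E B^2$ are at most $4K\gamma^2$. So each of the last two terms of \eqref{onestep} has mean at most $4K\gamma^2\Phi(Y)$. Altogether
\[ \E\Phi(Y+D)\le\big(1-\tfrac23\gamma+6K\gamma^2\big)\Phi(Y)\le(1-\gamma/2)\Phi(Y).\]
Now $\Phi(Y_0)\le n\e^L\le\e^{2L}$ and $\gamma m/2=6L$, so $\E\Phi(Y_m)\le\e^{-4L}$. From $\|Y_m\|^2\le2\Phi(Y_m)$ we get $\Pr[\|Y_m\|>1/n]\le2n^2\e^{-4L}\le2\e^{-2L}$. As $L\ge1$, the lemma follows.\qed

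\subsection{Proof of Proposition \ref{propsum}}

We first assume that the space is $\R^q$.

\emph{Step 1: the embedding.} Let $R$ be the absolute value of a real Brownian motion started at zero. Given $R$, attach independent copies of $\xi_1$ to its excursion intervals. Let $\xi(t)$ be the mark of the excursion that contains $t$, and $\xi(t)=0$ if $R_t=0$. Put $\Xi_t=R_t\,\xi(t)$ and $\Gcal_s=\sigma(R_a,\xi(a):a\le s)$. The process $\Xi$ is continuous because the marks are bounded. Given $R$, the law of the marks up to time $s$ depends only on the path up to time $s$. Hence $R$ keeps its Markov property in $(\Gcal_s)$.

We claim that $\Xi$ is a martingale with bracket $\int_0^t\xi(a)\otimes\xi(a)\,da$. Fix $s<t$ and let $\zeta$ be the minimum of $t$ and the first zero of $R$ in $[s,\infty)$. Before $\zeta$ the mark is $\xi(s)$. Later excursions have marks that are centered, have covariance $\Sigma$, and are independent of $R$ and $\Gcal_s$. So $\E[\Xi_t\mid\Gcal_s]=\xi(s)\E[R_\zeta\mid\Gcal_s]=\Xi_s$. Similarly, since $R_t^2-t$ is a martingale,
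\begin{align*}
 \E\Big[\langle\Xi_t,u\rangle^2-\int_s^t\langle\xi(a),u\rangle^2da\,\Big|\,\Gcal_s\Big]
 &=\langle\xi(s),u\rangle^2\,\E[R_\zeta^2-(\zeta-s)\mid\Gcal_s]\\
 &\quad+\langle\Sigma u,u\rangle\,\E[R_t^2-R_\zeta^2-(t-\zeta)\mid\Gcal_s]=\langle\Xi_s,u\rangle^2 .
\end{align*}
This proves the claim. Let $\tau$ be the first time that $R$ reaches $1$. Then $\Xi_\tau$ has the law of $\xi_1$, and $\E\tau=1$ and $\E\e^\tau=1/\cos\sqrt2<7$.

\emph{Step 2: the coupling.} Take $n$ independent copies $(\Xi^i,\xi^i,\tau_i)$ and set
\[ v_i(t)=1_{\{t<\tau_i\}}\xi^i(t),\qquad\widehat\Sigma_t=\frac1n\sum_iv_i(t)\otimes v_i(t),\qquad\Sigma_t=\E\widehat\Sigma_t=\Pr[\tau>t]\,\Sigma,\quad t>0.\]
The martingale $n^{-1/2}\sum_i\Xi^i_{t\wedge\tau_i}$ has bracket $\int_0^t\widehat\Sigma_s\,ds$. Its terminal value $Y$ has the law of $n^{-1/2}\sum_i\xi_i$ and can be written as $Y=\int_0^\infty\widehat\Sigma_t^{1/2}d\beta_t$. Define $Z=\int_0^\infty\Sigma_t^{1/2}d\beta_t$. Since $\E\tau=1$, we have $Z\sim\Ncal(0,\Sigma)$. The difference $Y-Z$ has total bracket
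\[ \Gamma=\int_0^\infty\big(\widehat\Sigma_t^{1/2}-\Sigma_t^{1/2}\big)^2dt,\]
and the exponential supermartingale gives
\begin{equation}\label{expmart}
 \E\exp\big(\langle Y-Z,u\rangle-\tfrac12\langle\Gamma u,u\rangle\big)\le1 .
\end{equation}
We bound $\|\Gamma\|$ by splitting the integral at $t_0=2\log(1/\eps)$.

\emph{Step 3: a fixed time.} Fix $t>0$. For $s>0$ let $\Delta_s=(\Sigma_t+s)^{-1/2}(\widehat\Sigma_t-\Sigma_t)(\Sigma_t+s)^{-1/2}$. For $s\ge4\eps^2$, Lemma~\ref{lemop}(b) applies to the vectors $(\Sigma_t+s)^{-1/2}v_i(t)$ with $b=4K/s$ and $\nu=\min(1,1/s)$. It gives
\[ \|\Delta_s\|_{(4L)}\le C\eps\min(s^{-1/2},s^{-1}).\]
The difference $(\Sigma_t+s)^{-1}-(\widehat\Sigma_t+s)^{-1}$ has norm at most $1/s$. It also has norm at most $2\|\Delta_s\|/s$, by the Neumann series if $\|\Delta_s\|\le1/2$ and by the previous bound otherwise. We insert these bounds in
\[ \widehat\Sigma_t^{1/2}-\Sigma_t^{1/2}=\frac1\pi\int_0^\infty\sqrt s\,\big((\Sigma_t+s)^{-1}-(\widehat\Sigma_t+s)^{-1}\big)ds .\]
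Minkowski's inequality yields
\begin{equation}\label{sqrtconc}
 \big\|\widehat\Sigma_t^{1/2}-\Sigma_t^{1/2}\big\|_{(4L)}\le\int_0^{4\eps^2}\frac{ds}{\sqrt s}+C\eps\int_{4\eps^2}^\infty\min(s^{-1},s^{-3/2})\,ds\le C\eps\log(1/\eps).
\end{equation}

\emph{Step 4: late times.} We use $(\widehat\Sigma_t^{1/2}-\Sigma_t^{1/2})^2\preceq2\widehat\Sigma_t+2\Sigma_t$. Here $\int_{t_0}^\infty\Sigma_t\,dt\preceq7\eps^2$. Put
\[ \vartheta_i=(\tau_i-t_0)^+,\qquad D_i=\frac1{8K}\int_{t_0}^\infty v_i(t)\otimes v_i(t)\,dt .\]
Then $0\preceq D_i\preceq\vartheta_i/2$, so $\e^{\pm D_i}\preceq1+\e^{\vartheta_i/2}D_i$. Given the radial path, $D_i$ has mean $\vartheta_i\Sigma/(8K)$. Also $\vartheta_i\e^{\vartheta_i/2}\le\e^{\tau_i-t_0}$. Hence $\E\e^{\pm D_i}\preceq1+\eps^2\Sigma/K$. The last matrix has norm at most $L/n$ and trace at most $4\eps^2\le1$. Lemma~\ref{lemop}(a) gives
\[ \Big\|\int_{t_0}^\infty\widehat\Sigma_t\,dt\Big\|_{(4L)}=\frac{8K}n\Big\|\sum_iD_i\Big\|_{(4L)}\le C\eps^2 .\]
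Together with \eqref{sqrtconc} and Minkowski's inequality this shows
\[ \|\Gamma\|_{(2L)}\le Ct_0\eps^2\log^2(1/\eps)+C\eps^2\le C\delta^2 .\]
By Markov's inequality, $\|\Gamma\|\le\e\|\Gamma\|_{(2L)}$ with probability at least $1-\e^{-2L}$. On that event \eqref{expmart} gives the asserted bound, without the term $\eps\|u\|$. We transfer $Z$ and the event to the original vectors.

\emph{Step 5: infinite dimension.} Choose a projection $\Pi$ of finite rank that commutes with $\Sigma$ and has $2\tr((1-\Pi)\Sigma)\le\eps^2\e^{-2L}$. Couple the vectors $\Pi\xi_i$ as above, and add an independent $\Ncal(0,(1-\Pi)\Sigma)$ vector to obtain $Z$. By Chebyshev's inequality, $(1-\Pi)(n^{-1/2}\sum_i\xi_i-Z)$ has norm at most $\eps$ with probability at least $1-\e^{-2L}$. Intersecting the two events completes the proof.\qed

\subsection{Proof of Theorem \ref{thmcoupling}}

By linearity we may assume $M=1$. Let $\psi_i=A^{-1/2}\phi_i$ and $r_i=((f-f_\lambda)/\sqrt w)(X^{(i)})$. Then $\|\psi_i\|^2\le K$ and $\E[\psi_i\otimes\psi_i]\preceq1$. Since $\E[y_i\phi_i]=J^\ast f=Af_\lambda$, the vectors
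\[ \xi_i=A^{-1/2}(y_i\phi_i-A_if_\lambda)=r_i\psi_i-\E[r_i\psi_i]\]
are centered. Their covariance is $A^{1/2}QA^{1/2}$.

\emph{Step 1: the weights.} Call a fold $I$ \emph{good} if $\|A^{-1/2}A_IA^{-1/2}-1\|\le12\eps$. We may assume $12\eps\le1/2$. By Lemma~\ref{lemop}(b), each fold is good with probability at least $1-4\e^{-2L}$. Fix an ordering $\pi=(I,I',I'')$. If $I$ is good, then
\[ \tfrac23\preceq PAP\preceq2,\qquad\|A^{1/2}P^2A^{1/2}-1\|\le24\eps .\]
If $I'$ is good as well, then $\|U_0\|\le48\eps$. Conditionally on two such folds, Lemma~\ref{lemfeedback} applies because $0\preceq B_j\preceq K\,PAP$ and $\E B_j=PAP$. Let $\Scal_0$ be the event that all folds are good and $\|U_m\|\le48\eps/n$ for all three orderings. Then $\Pr[\Scal_0]\ge1-18\e^{-2L}$.

For $i\in I'$ put $F_i^\pi=mA^{1/2}W_i^\pi A^{1/2}-1$ if $I$ is good. For $i\in I''$ put $F_i^\pi=mA^{1/2}W_i^\pi A^{1/2}$ if $I$ and $I'$ are good. In all other cases put $F_i^\pi=0$. Then $\|F_i^\pi\|\le C_1\eps$ with $C_1=2\cdot12\cdot48$. If the sample is revealed in the order $I,I',I''$, each $F_i^\pi$ is determined by the points revealed before $X^{(i)}$.

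\emph{Step 2: decomposition.} Let $Y_0(\xi)=n^{-1/2}\sum_{i=1}^n\xi_i$. Let $Y_1(\xi),\dots,Y_6(\xi)$ be the sums $n^{-1/2}\sum F_i^\pi\xi_i$ over $I'$ and over $I''$, for the three orderings. Each is a martingale sum in the filtration of its ordering. By construction,
\[ 1-\sum_{i\in I'\cup I''}W_i^\pi A_i=PU_mP^{-1},\qquad y_i\phi_i-A_if_{\bm X}=A^{1/2}\xi_i-A_i(f_{\bm X}-f_\lambda).\]
Every index lies in the middle fold of exactly one ordering. Hence, on $\Scal_0$,
\begin{equation}\label{decomp}
 \sqrt nA^{1/2}(\fh-f_\lambda)=\sum_{l=0}^6Y_l(\xi)+Y_7,\qquad Y_7=\frac{\sqrt n}3\sum_\pi A^{1/2}PU_mP^{-1}(f_{\bm X}-f_\lambda).
\end{equation}
The equation that defines $f_{\bm X}$ gives
\begin{equation}\label{plain}
 \sqrt nA^{1/2}(f_{\bm X}-f_\lambda)=\big(A^{-1/2}A_{\{1,\dots,n\}}A^{-1/2}\big)^{-1}Y_0(\xi).
\end{equation}
On $\Scal_0$ this inverse is within $24\eps$ of the identity, and $\|A^{1/2}P\|\,\|P^{-1}A^{-1/2}\|\le\sqrt3$. Therefore $\|Y_7\|\le C\eps\|Y_0(\xi)\|/n$ on $\Scal_0$.

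\emph{Step 3: truncation.} Write $r_i=r_i'+r_i''$, where $r_i'$ is $r_i$ clipped to $[-1,1]$. Let $\xi_i=\xi_i'+\xi_i''$ be the corresponding split into centered vectors. Then $\|\xi_i'\|^2\le4K$, and the covariance of $\xi_i'$ is at most $1$. By \eqref{assM}, $\E\|\xi_i''\|^2\le K\e^{-6L}$. In particular $A^{1/2}QA^{1/2}\preceq4$.

Proposition~\ref{propsum} couples $Y_0(\xi')$ with a Gaussian vector $Z'$ on an event $\Scal_1$. On a further extension choose $Z''$ so that $(Z',Z'')$ is centered Gaussian with the covariance of $(\xi_1',\xi_1'')$. Then $Z=A^{-1/2}(Z'+Z'')$ has law $\Ncal(0,Q)$. Let
\[ \Scal_2=\Big\{n^{-1/2}\sum_i\|\xi_i''\|\le\eps,\ \|Z''\|\le\eps\Big\}.\]
Since $\sqrt{nK}/\eps\le n\le\e^L$, Markov's inequality gives $\Pr[\Scal_2]\ge1-2\e^{-2L}$. On $\Scal_2$ we have $\sum_{l\le6}\|Y_l(\xi'')\|\le C\eps$ and $\|Y_0(\xi)\|\le2\sqrt{nK}+\eps\le3n$. So on $\Scal_0\cap\Scal_2$,
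\begin{equation}\label{seven}
 \Big\|A^{1/2}\big(\sqrt n(\fh-f_\lambda)-Z\big)-\big(Y_0(\xi')-Z'\big)-\sum_{l=1}^6Y_l(\xi')\Big\|\le C\eps .
\end{equation}

\emph{Step 4: the six martingales.} For each $l\in\{1,\dots,6\}$ apply Lemma~\ref{lemop}(b) to the $m$ vectors $v_i=F_i^\pi\xi_i'/(C_1\eps)$, with $b=4K$ and $\nu=1$. On an event $\Scal_3$ of probability at least $1-24\e^{-2L}$, all six sums satisfy $\frac1n\sum_iv_i\otimes v_i\preceq\frac13+8\eps\preceq1$. Now use \eqref{delyon} with $a_i=n^{-1/2}\langle F_i^\pi\xi_i',u\rangle$. On $\Scal_3$ both $\sum_ia_i^2$ and $\sum_i\E_{i-1}a_i^2$ are at most $C_1^2\eps^2\|u\|^2$. Hence
\[ \E\big[1_{\Scal_3}\exp\langle Y_l(\xi'),u\rangle\big]\le\exp\big(C_1^2\eps^2\|u\|^2/2\big)\quad\text{for all }u.\]

Let $\Scal=\Scal_0\cap\dots\cap\Scal_3$. Its complement has probability at most $46\e^{-2L}\le\e^{-L}$. We apply H\"older's inequality, with all exponents equal to $7$, to $Y_0(\xi')-Z'$ and the six martingales in \eqref{seven}. Since $\eps\le\delta$,
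\[ \E\Big[1_\Scal\exp\big\langle A^{1/2}(\sqrt n(\fh-f_\lambda)-Z),u\big\rangle\Big]\le\exp\big(C\delta\|u\|+C\delta^2\|u\|^2\big).\]
Use $x\le\frac14+x^2$ on the linear term and set $u=A^{-1/2}h$.\qed

\subsection{Proof of Theorem \ref{thmguarantee} and Remark \ref{remH}}

By Theorem~\ref{thmcoupling} and Chernoff's bound, the vector $1_\Scal A^{1/2}(\sqrt n(\fh-f_\lambda)-Z)$ satisfies the hypothesis of \eqref{talagrand} with $s=C\delta M$. Take $\mathcal U=A^{-1/2}\Tcal$ and confidence $1-\eta/3$. This proves \eqref{gcoup} outside an event of probability $\eta/3+\e^{-L}\le2\eta/3$. Gaussian concentration gives $N(Z)\le\E N(Z)+\sigma(N)\sqrt{2\log(3/\eta)}$ outside an event of probability $\eta/3$. The triangle inequality yields \eqref{gsharp}. Finally $Q\preceq4M^2A^{-1}$ implies $\sigma(N)\le2M\rho(N)$ and, by Anderson's inequality on finite subsets of $\Tcal$, also $\E N(Z)\le2M\omega(N)$. As $\delta\le1$, the last claim of the theorem follows.

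For the remark, let $b=\lambda^{-1/2}\|(f-f_\lambda)\kappa/w\|_{\infty,\Q}$, so that $\|\xi_i\|\le2b$. By \eqref{pinelis}, outside an event of probability $2\eta/3$ we have $\|Y_0(\xi)\|\le Cb\sqrt{\log(2/\eta)}$ and $\|Y_l(\xi)\|\le C\eps b\sqrt{\log(2/\eta)}$ for $l=1,\dots,6$. On $\Scal_0$, subtract \eqref{plain} from \eqref{decomp} and use $\|A^{-1/2}\|\le\lambda^{-1/2}$.\qed

\subsection{Proof of Theorem \ref{thmlower}}

(i) Take $L=\log n$. Since $J$ is compact, $\Hcal$ has finite dimension. Let $\psi(x)=A^{-1/2}k(\cdot,x)/\sqrt{w(x)}$ and $S=\int\psi\otimes\psi\,d\widetilde\Q$. Then $\|\psi\|^2\le K$ and $1/2\preceq S\preceq1$. For $f=\sqrt w\,\widetilde f$ we have
\[ A^{1/2}f_\lambda=\int\widetilde f\,\psi\,d\widetilde\Q,\qquad f_\lambda/\sqrt w=\langle A^{1/2}f_\lambda,\psi\rangle .\]
Put $N'=N\circ A^{-1/2}$ and $\omega=\omega(N)$, which we may assume positive. Then $N'(h)\le\sqrt{\pi/2}\,\omega\|h\|$. For a standard Gaussian vector $g$ we have $\E N'(g)=\omega$ and $\E N'(g)^2\le(1+\pi/2)\omega^2$. The Paley--Zygmund inequality gives $\Pr[N'(g)\ge\omega/4]\ge1/5$.

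\emph{A random payoff.} Let $\chi(s)=\E\sign(s+z)$ for a standard normal $z$, and let $a=\chi'(0)=\sqrt{2/\pi}$. Define
\[ \Psi(\theta)=\int\chi(\langle\theta,\psi\rangle)\,\psi\,d\widetilde\Q,\quad\theta\in\Hcal.\]
This map is odd and $1$-Lipschitz, and $\|\Psi\|\le1$. Draw $\theta\sim\Ncal(0,1/n)$. Partition $E$ into $n^{20}$ cells of equal $\widetilde\Q$-measure. Let $z(\cdot)$ be constant on each cell, with independent standard normal values. Set
\[ y=\sign(\langle\theta,\psi\rangle+z),\qquad u=\langle\Psi(\theta),\psi\rangle,\qquad\widetilde f=y1_{\{|u|\le1\}}+u1_{\{|u|>1\}} .\]
By Gaussian concentration, $\Pr[|u(x)|>1]\le2\e^{-n/(2K)}\le n^{-10}$ for almost every $x$. Let $v=A^{1/2}f_\lambda-\Psi(\theta)$. Given $\theta$, the vector $\int y\psi\,d\widetilde\Q$ has mean $\Psi(\theta)$ and total variance at most $Kn^{-20}$, because the cells are independent. Also $|\widetilde f-y|\le2\sqrt K1_{\{|u|>1\}}$. Thus $\E\|v\|\le3Kn^{-10}$, and $\|v\|\le1/n$ with probability at least $1-n^{-7}$. On that event
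\[ |f-f_\lambda|/\sqrt w\le|\widetilde f-u|+\sqrt K\|v\|\le3\qquad\text{and}\qquad N'(v)\le2\omega/n .\]

\emph{The target is nearly linear in $\theta$.} The map $F(\theta)=\Psi(\theta)-aS\theta$ is odd. Since $|\chi'(s)-a|\le\min(1,s^2)$,
\[ \|F'(\theta)\|\le4\eps^2+K\,\widetilde\Q\big[|\langle\theta,\psi\rangle|>2\eps\big],\qquad\E\|F'(\theta)\|\le4\eps^2+2Kn^{-2}\le5\eps^2 .\]
By \eqref{pisier} and Anderson's inequality, $\E N'(F(\theta))\le8\eps^2\omega/\sqrt n$. So $N'(F(\theta))\le\omega/(80\sqrt n)$ with probability at least $1-640\eps^2$.

\emph{The sample does not locate $\theta$.} Let $\check\theta$ be $A^{1/2}$ times the estimate computed from the values $(\sqrt w\,y)(X^{(i)})$. It equals $A^{1/2}\check f$ with probability at least $1-n^{-9}$. By Lemma~\ref{lemop}(b), with probability at least $1-5n^{-2}$ the sample points lie in distinct cells and $\sum_i\psi_i\otimes\psi_i\preceq2n$, where $\psi_i=\psi(X^{(i)})$. Condition on such points and on the numbers $\langle\theta,\psi_i\rangle+z(X^{(i)})$. This fixes $\check\theta$. The vector $\theta$ is then Gaussian with covariance $(n+\sum_i\psi_i\otimes\psi_i)^{-1}\succeq1/(3n)$. Hence $aS\theta$ has covariance at least $a^2/(12n)\ge1/(25n)$. By Anderson's inequality, $N'(\check\theta-aS\theta)\ge\omega/(20\sqrt n)$ with conditional probability at least $1/5$.

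Now $A^{1/2}f_\lambda=aS\theta+F(\theta)+v$. For large $C_0$ we conclude that, with probability at least $1/10$ over payoff and sample, both $\|(f-f_\lambda)/\sqrt w\|_{\infty,\Q}\le3$ and $\sqrt n\,N(\check f-f_\lambda)\ge\omega/40$ hold. Fubini's theorem provides a deterministic $f$.

(ii) Let $f$ have independent uniform values in $\{-1,1\}$. Then $f_\lambda=f/(1+\lambda D)$ and $\|f-f_\lambda\|_{\infty,\Q}=\lambda D/(1+\lambda D)$. Changing one value of $f$ moves $\E_\Q[f_\lambda]$ by $2/(D(1+\lambda D))$. So if some point is not sampled, the stated error occurs with conditional probability at least $1/2$.

The number $H$ of unsampled points has mean $D(1-1/D)^n\ge D\e^{-n/(D-1)}\ge4\eta$. Since $1-2/D\le(1-1/D)^2$, we have $\E H^2\le\E H+(\E H)^2$. Hence $\Pr[H>0]\ge4\eta/(1+4\eta)>2\eta$. Averaging over $f$ completes the proof.\qed

\end{document}
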